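\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lt}{\mathcal{L}_2}
\DeclareMathOperator{\sat}{sat}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
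\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\tnu}{\tilde{\bm{\nu}}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bps}{\bm{\psi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bLa}{\bm{\Lambda}}

\title{\textbf{Adaptive Safety and Tracking for Robots that\\ Make and Break Frictionless Contact}}
\author{Claude}
\date{Autonomous unpublished manuscript}

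\begin{document}
\maketitle

\begin{abstract}
Adaptive safety guarantees for robots rest on a Lyapunov function that an impact can increase. This paper gives an adaptive controller, without mode switching, for rigid robots with linearly parameterized unknown dynamics and any number of frictionless unilateral contacts whose gaps serve as coordinates. The impact law is unknown and is only required not to create energy. We compare actual and desired gaps through their square roots, which yields a Lyapunov function that never increases. A fully actuated robot then asymptotically tracks any bounded, nonpenetrating trajectory with bounded acceleration, however often it makes and breaks contact. It uses bounded torque and stays in a prescribed convex safe set that contains the trajectory with a margin. This holds from every strictly safe initial state and for every adaptation gain, without force or acceleration measurements; the other gains depend only on the task. Contact impulses converge to the desired ones under an excitation condition. For underactuated robots whose decoupling matrix is invertible on a known convex parameter set, output safety and position tracking persist as long as the motion exists. As an application, a point of unknown mass is juggled from arbitrary initial velocities.
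\end{abstract}

\section{Introduction}

Robots do much of their work by touching things. A manipulator that places a part or presses a tool against a surface repeatedly makes and breaks contact, often with a payload whose inertia it does not know. A wrong model turns a planned soft landing into a collision, and a collision changes the velocity faster than any bounded input can respond. A guarantee of safety or tracking for such a robot must therefore survive impacts that were never planned.

Control barrier functions (CBFs) \cite{Ames} have been combined with parameter adaptation in \cite{Taylor,Lopez} and, recently, in \cite{Kamaldar,Das,Lu}. Closest to this paper is the work of Mirtaba and Cohen \cite{MC}. Following \cite{Molnar}, they generate a safe reference velocity, and they track it with a Slotine-Li controller \cite{SL} and a high order tuner \cite{Morse,Gaudio}. Their design needs neither accelerations nor an inverse of the estimated inertia. It applies to fully actuated robots in free motion whose initial errors are small relative to the safety margin and the adaptation gain. None of these works considers impacts.

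Tracking through rigid contact has a separate literature. Classical adaptive force and motion control assumes that contact is never lost \cite{SLconstrained}. Tasks with free, impacting, and constrained phases are treated in \cite{BNO,BB,MB}. Those controllers use the model, switch between phases, assume restitution below one, and are analyzed through a weak notion of stability in which the Lyapunov function may grow during transitions. A discontinuous transition controller for one surface appears in \cite{Pagilla}, and adaptive regulation against a compliant body in \cite{Dupree}. Trajectories with planned impacts are tracked in \cite{Forni,Rijnen,Yang} using a model of the robot or of its impacts. We know of no published counterpart of the global Slotine-Li theorem for tasks that repeatedly make and break rigid contact.

We prove such a theorem for frictionless contact. Our starting point is that a reference velocity that is safe with respect to a wall, in the spirit of \cite{MC}, makes every impact with that wall harmless to the Slotine-Li analysis, whatever the inertia and the restitution. The obstacle is that a safe Lipschitz velocity field never reaches the wall, so it cannot describe a landing. We replace each gap error $x-x_{\rm d}$ by $\sqrt{x}-\sqrt{x_{\rm d}}$. By an inequality of Glaeser \cite{Glaeser}, the resulting reference velocity is safe for every desired gap with bounded acceleration. The same error dissipates the energy injected by a rising contact force. We smooth the square root over a layer whose width is a controller state, and choose its dynamics so that the width tends to zero while the torque stays bounded. The price is a feedback slope at the wall that grows as the errors vanish.

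We obtain three results, all for contacts whose gaps can be used as coordinates. \textbf{1)} For fully actuated robots, we prove safety, bounded torque, and asymptotic tracking of every bounded contact task with bounded acceleration and Lipschitz forces, in a safe set that is strictly star-shaped about the task. The adaptation gain and the initial velocity are arbitrary, and impacts may be elastic, simultaneous, or accumulating. \textbf{2)} For underactuated robots satisfying a decoupling condition, we show that the remaining coordinates obey the estimated model driven by the \emph{planned} contact forces, up to a square integrable error. We use this to juggle a point of unknown mass. \textbf{3)} We show that the usual linear reference velocity fails, for every choice of gains, on some task with arbitrarily small acceleration.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

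\noindent\textbf{Robots with Unilateral Contacts.}
Write the configuration as $\bq=(\by,\bo)\in\R^m\times\R^{n-m}$, with outputs $\by=(\bx,\bz)\in\R^c\times\R^{m-c}$. The entries of $\bx\ge\bzero$ are the gaps at $c\ge1$ contacts, and $m$ is the number of inputs. Taking gaps as coordinates is customary \cite{MW,BB,MB}, and requires their gradients to be independent. The block $\bo$ describes a floating base or a manipulated object and is absent when $m=n$. Subscripts $x,y,o$ select the corresponding blocks of a vector, and $\bE$ and $\bE_o$ consist of the first $c$ and the last $n-m$ columns of $\bI_n$. The dynamics are the equality of measures:
\begin{equation}\label{eq:robot}
\bM(\bq)\dd\dot\bq+[\bC(\bq,\dot\bq)\dot\bq+\bg(\bq)]\dd t=\bB(\bq)\bu\,\dd t+\bE\,\dd\bLa,
\end{equation}
where $\bB$ is known and locally Lipschitz, and $\bLa$ collects the contact forces and impulses.

\begin{definition}\label{def:motion}
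A \emph{motion} on $[0,T)$, $T\le\infty$, is a locally Lipschitz curve $\bq$ with $\bx\ge\bzero$, whose velocity is right continuous with locally bounded variation, together with nonnegative, locally finite measures $\Lambda_i$ on $(0,T)$ such that \eqref{eq:robot} holds, $x_i\,\dd\Lambda_i=0$ for each $i$, and the kinetic energy $\tfrac12\dot\bq\T\bM\dot\bq$ has no upward jumps.
\end{definition}

We write $\mathcal{E}(t)\ge0$ for the kinetic energy lost in jumps up to time $t$. Definition \ref{def:motion} fixes no impact law and no dwell time. For analytic data and a given impact law, existence and uniqueness are treated in \cite{Ballard}. We do not revisit that question: our results hold for \emph{every} motion.

The following standard conditions are needed only on the closed set of configurations allowed by the contacts and by the safety constraint introduced below.

\begin{property}\label{p:lip}
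The terms $\bM,\bC,\bg$ are linear in a parameter $\bvt\in\R^p$, the matrix $\bM$ is symmetric and continuously differentiable, and there is a known locally Lipschitz $\bY$ with:
\begin{equation*}
\bM(\bq,\bvt)\ba+\bC(\bq,\dot\bq,\bvt)\br+\bg(\bq,\bvt)=\bY(\bq,\dot\bq,\br,\ba)\bvt.
\end{equation*}
The true parameter $\bth$ lies in a known closed convex set $\Theta\subseteq\R^p$. We omit the argument $\bvt$ when it equals $\bth$.
\end{property}

\begin{property}\label{p:skew}
The matrix $\tfrac12\dot\bM-\bC$ is skew-symmetric.
\end{property}

\begin{property}\label{p:bound}
There are constants $\underline M,\overline M>0$, not assumed known, with $\underline M\bI_n\preceq\bM(\bq)\preceq\overline M\bI_n$.
\end{property}

\begin{assumption}\label{a:act}
The square matrix $\bS(\bq,\bvt)\coloneqq[\bB(\bq),\,-\bM(\bq,\bvt)\bE_o]$ is invertible for all $\bq$ and all $\bvt\in\Theta$.
\end{assumption}

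When $m=n$, this says only that $\bB$ is invertible, and one may take $\Theta=\R^p$. When $m<n$ and $\bM(\bq,\bvt)\succ0$, it says that the decoupling matrix of $\by$ is invertible, which is the condition used in \cite{CCA} for a known model.

\smallskip
\noindent\textbf{Contact Tasks.}
A Slotine-Li controller regulates the error $\bs\coloneqq\dot\bq-\br$ between the velocity and a reference velocity $\br$. We will build $\br$ from the following data.

\begin{definition}\label{def:task}
A \emph{contact task} with constants $a,L\ge0$ consists of a trajectory $\by_{\rm d}=(\bx_{\rm d},\bz_{\rm d}):\R\to\R^m$ and a bounded, locally Lipschitz force plan $\bell(t)\in\R^c$. The signals $\by_{\rm d}$ and $\dot\by_{\rm d}$ are bounded, $\dot\by_{\rm d}$ is Lipschitz, and:
\begin{gather}
\bx_{\rm d}\ge\bzero,\qquad\bell\ge\bzero,\qquad\bell\T\bx_{\rm d}=0,\label{eq:compl}\\
|\ddot x_{{\rm d},i}|\le2a^2,\qquad\|\dot\bell\|\le L(1+\|\bs\|)\quad\text{a.e.}\label{eq:rates}
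\end{gather}
\end{definition}

Condition \eqref{eq:compl} says that the task does not penetrate, pull, or push from a distance. The order, number, and duration of its contacts are unrestricted. For a force profile fixed in advance, $L$ can be its Lipschitz constant. The factor $1+\|\bs\|$ leaves room for plans generated by feedback.

\begin{lemma}[\cite{Glaeser}]\label{lem:glaeser}
For a contact task, $\rho_i\coloneqq\sqrt{x_{{\rm d},i}}$ is Lipschitz with constant $a$, and $|\dot x_{{\rm d},i}|\le2a\rho_i$.
\end{lemma}

\begin{proof}
For all $\tau\in\R$ we have $0\le x_{{\rm d},i}(t+\tau)\le x_{{\rm d},i}(t)+\dot x_{{\rm d},i}(t)\tau+a^2\tau^2$. The discriminant is therefore nonpositive, which is the second claim. It gives $|\dot\rho_i|\le a$ wherever $\rho_i>0$, and the first claim follows by continuity.
\end{proof}

\noindent\textbf{Adaptive Safety.}
The robot may touch the walls $x_i=0$, but it must never leave the safe set:
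\begin{equation}\label{eq:C}
\mathcal{C}\coloneqq\{\by\in\R^m\mid h(\by)\ge0\},
\end{equation}
where $h\le1$ is twice continuously differentiable.

\begin{assumption}\label{a:safe}
There is $\epsilon_h>0$ such that $\frac{\partial h}{\partial\by}(\by)(\by_{\rm d}(t)-\by)\ge\epsilon_h$ for all $t$ and all $\by$ with $0<h(\by)\le\epsilon_h$.
\end{assumption}

This star-shape condition holds if $h$ is concave and $\inf_th(\by_{\rm d}(t))>0$. The choice $h\equiv1$ removes the constraint. Our objective is to keep $\by$ in $\mathcal{C}$ and to drive $\be\coloneqq\by-\by_{\rm d}$ and $\dot\be$ to zero, measuring only $\bq$ and $\dot\bq$.

\section{High Order Tuners Through Impacts}
\label{sec:hot}

This section identifies the reference velocities for which adaptation is unharmed by contact. Let $\br=(\br_y,\br_o)$, where $\br_y$ will be designed in Sec.~\ref{sec:main} and $\br_o$ is a controller state. With $\bW\coloneqq\bY(\bq,\dot\bq,\br,\dot\br)$ and $k>0$, the input $\bu$ and the rate $\dot\br_o$ are defined by:
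\begin{equation}\label{eq:control}
\bB(\bq)\bu+\bE\bell=\bW\hth-k\bs.
\end{equation}
This is a linear system for $(\bu,\dot\br_o)$ with matrix $\bS(\bq,\hth)$. For $m=n$, it is the Slotine-Li law with a force feedforward. For $m<n$, using the unactuated rows to generate $\br_o$ follows \cite{Pucci}. The estimate $\hth$ comes from the high order tuner:
\begin{equation}\label{eq:tuner}
\begin{aligned}
\dot\bnu&=-\gamma\bW\T\bs-b\,(\bnu-\Pi\bnu),\\
\dot{\hth}&=b\,(\Pi\bnu-\hth),\qquad b\coloneqq\beta+\tfrac{2\gamma}{k}\|\bW\|^2,
\end{aligned}
\end{equation}
where $\gamma,\beta>0$, $\Pi$ is the Euclidean projection onto $\Theta$, and $\|\bW\|$ is the Frobenius norm. The bandwidth $b$ is normalized as in \cite{Morse,Gaudio}. The nonlinear damping of \cite{MC} would instead make \eqref{eq:control} quadratic in $\dot\br_o$. If $\hth(0)\in\Theta$, then $\hth(t)$ is an average of points of $\Theta$ and stays in $\Theta$.

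\begin{definition}\label{def:compatible}
A reference velocity is \emph{contact compatible} along a motion if it is locally Lipschitz in time and, for each $i\le c$, $r_i\ge0$ whenever $x_i=0$.
\end{definition}

This is the CBF condition for the gap $x_i$, imposed only at the wall. With $\tnu\coloneqq\bnu-\hth$, define:
\begin{equation}\label{eq:U}
U\coloneqq\tfrac12\bs\T\bM\bs+\bell\T\bx+\tfrac1{2\gamma}\big(\|\bth-\bnu\|^2+\|\tnu\|^2\big).
\end{equation}
The term $\bell\T\bx\ge0$ is the work that the planned force would do in closing the gaps.

\begin{lemma}\label{lem:diss}
Let Properties \ref{p:lip}-\ref{p:bound} and Assumption \ref{a:act} hold, and let $\hth(0)\in\Theta$. Along any motion under \eqref{eq:control}-\eqref{eq:tuner} with a locally Lipschitz $\bell$ and a contact compatible $\br$:
\begin{align}
\dd\big(\tfrac12\bs\T\bM\bs\big)&\le\big[\bs\T\bW(\hth-\bth)-k\|\bs\|^2-\bell\T\bs_x\big]\dd t-\dd\mathcal{E},\label{eq:kin}\\
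\dd U&\le-\big[\tfrac k2\|\bs\|^2+\tfrac\beta\gamma\|\tnu\|^2\big]\dd t\nonumber\\
&\quad+\big[\dot\bell\T\bx+\bell\T\br_x\big]\dd t-\dd\mathcal{E}.\label{eq:dU}
\end{align}
\end{lemma}

\begin{proof}
Substituting \eqref{eq:control} into \eqref{eq:robot} gives:
\begin{equation}\label{eq:error}
\bM\dd\bs+(\bC+k\bI_n)\bs\,\dd t=\bW(\hth-\bth)\dd t+\bE(\dd\bLa-\bell\,\dd t).
\end{equation}
Let a bar denote the mean of the left and right limits. The chain rule for functions of bounded variation \cite{Moreau} reads $\dd(\bs\T\bM\bs)=2\bar\bs\T\bM\dd\bs+\bs\T\dot\bM\bs\,\dd t$. By \eqref{eq:error} and Property \ref{p:skew}, the left side of \eqref{eq:kin} equals the bracket on its right times $\dd t$, plus the contact term:
\begin{equation*}
\bar\bs_x\T\dd\bLa=\bar{\dot\bx}\T\dd\bLa-\br_x\T\dd\bLa.
\end{equation*}
Since $\Lambda_i$ is carried by $\{x_i=0\}$, compatibility gives $\br_x\T\dd\bLa\ge0$. At an atom of $\bLa$, we have $\bM(\dot\bq^+-\dot\bq^-)=\bE\bLa(\{t\})$, so $\bar{\dot\bx}\T\bLa(\{t\})$ is the jump of the kinetic energy. At any time $t>0$ where $\dot\bq$ is continuous and $x_i=0$, the gap is differentiable and minimal, so $\dot x_i=0$. The remaining times are countable, hence null for the nonatomic part of $\bLa$. Thus $\bar{\dot\bx}\T\dd\bLa=-\dd\mathcal{E}$, which proves \eqref{eq:kin}.

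Next, \eqref{eq:tuner} gives $\dot{\tnu}=-\gamma\bW\T\bs-b\tnu$, and $\bth\in\Theta$ gives $(\bnu-\bth)\T(\bnu-\Pi\bnu)\ge0$. The derivative of the last term of \eqref{eq:U} is therefore at most:
\begin{equation*}
-\bs\T\bW(\hth-\bth)-2\bs\T\bW\tnu-\tfrac b\gamma\|\tnu\|^2.
\end{equation*}
Also, $\frac{\dd}{\dd t}(\bell\T\bx)=\dot\bell\T\bx+\bell\T\br_x+\bell\T\bs_x$. Adding these to \eqref{eq:kin} and using $2|\bs\T\bW\tnu|\le\frac k2\|\bs\|^2+\frac2k\|\bW\|^2\|\tnu\|^2$ yields \eqref{eq:dU}.
\end{proof}

\begin{remark}
That impacts do not increase an error energy when the desired normal velocity vanishes is exploited in \cite{BNO,Pagilla}, and potentials such as $\bell\T\bx$ are familiar from the stability theory of contact equilibria \cite{Leine}. What remains is to find one compatible $\br$ that encodes an entire task and also controls the term $\dot\bell\T\bx$.
\end{remark}

\section{Adaptive Safety for Contact Tasks}
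\label{sec:main}

The usual reference velocity $\dot\by_{\rm d}-\lambda\be$ is compatible only if $\dot x_{{\rm d},i}\ge-\lambda x_{{\rm d},i}$, which no landing satisfies. More generally, a compatible field with Lipschitz constant $\lambda$ obeys $r_i\ge-\lambda x_i$, so its integral curves never reach a wall. Lemma \ref{lem:glaeser} suggests the right departure from Lipschitz behavior. For gains $\alpha,\kappa>0$, we take:
\begin{equation}\label{eq:ref}
\br_y\coloneqq\dot\by_{\rm d}-\frac{\alpha}{h(\by)}\be-\kappa\begin{bmatrix}\bde\\\bzero\end{bmatrix},\quad
\delta_i\coloneqq\frac{x_i}{\sqrt{x_i+w^2}}-\rho_i,
\end{equation}
where the width $w>0$ evolves according to:
\begin{equation}\label{eq:w}
w^2\dot w=\tfrac1\kappa\|\bs\|^2+\exp(-t)-c\kappa w^2.
\end{equation}
The reciprocal gain $\alpha/h$ is borrowed from funnel control \cite{IRS}. The controller contains no algebraic loop. From the state one computes $\bs$, then $\dot w$, then $\dot\br_y$, then $(\bu,\dot\br_o)$, and finally \eqref{eq:tuner}. It is locally Lipschitz in the state on the domain $\{h>0,\,w>0\}$, and measurable in time. A \emph{closed-loop motion} is a motion in this domain under \eqref{eq:control}, \eqref{eq:tuner}, \eqref{eq:ref}, and \eqref{eq:w}, with $\hth(0)\in\Theta$ and otherwise arbitrary initial data.

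With $\eta_i\coloneqq\sqrt{x_i}-\rho_i$, our Lyapunov function is:
\begin{equation}\label{eq:V}
\begin{aligned}
V&\coloneqq U+\tfrac{k\kappa}{16}Q+\tfrac{k\alpha}{16}\|\be\|^2,\\
Q&\coloneqq\textstyle\sum_{i=1}^cD_i+\tfrac13w^3+\exp(-t),\\
D_i&\coloneqq\tfrac23x_i^{3/2}-\rho_ix_i+\tfrac13\rho_i^3=\tfrac13\eta_i^2(2\sqrt{x_i}+\rho_i).
\end{aligned}
\end{equation}
Every term is nonnegative. The following is our main result.

\begin{theorem}\label{thm:main}
Let Properties \ref{p:lip}-\ref{p:bound} and Assumptions \ref{a:act}-\ref{a:safe} hold for a contact task with constants $a,L$. Let $\gamma,\beta>0$ be arbitrary, and let $k,\kappa,\alpha>0$ satisfy:
\begin{equation}\label{eq:gains}
\kappa\ge4a,\qquad k\kappa^2\ge128L,\qquad k\alpha\ge8L.
\end{equation}
Then every closed-loop motion on $[0,T)$ has the following properties.
\begin{enumerate}
\item $V$ is nonincreasing and $\mathcal{E}\le V(0)$. The signals $\bs,\be,w,\bnu,\hth$ are bounded, and $\bs,\be,w,\tnu\in\Lt$.
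\item $\inf_th(\by(t))>0$, $\inf_tw(t)^2\exp(t)>0$, and $\dot\by$ is bounded. If $T=\infty$, then $\be\to\bzero$.
\item Suppose that $m=n$, or that $(\bo,\br_o)$ is bounded. Then $\bq,\dot\bq,\bu$ are bounded. If also $T=\infty$, then $\bs$, $\dot\be$, $\dot{\hth}$, and the velocity jumps tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $K$ denotes positive constants that may depend on the motion but not on time.

\emph{Step 1: Compatibility.} If $x_i=0$, then \eqref{eq:ref} and Lemma \ref{lem:glaeser} give:
\begin{equation*}
r_i=\dot x_{{\rm d},i}+\tfrac\alpha hx_{{\rm d},i}+\kappa\rho_i\ge(\kappa-2a)\rho_i\ge0.
\end{equation*}
Hence Lemma \ref{lem:diss} applies. Let $I(t)\coloneqq\{i\mid x_{{\rm d},i}(t)=0\}$. For $i\in I$, we have $\rho_i=\dot x_{{\rm d},i}=0$, so $r_i\le0$ and $x_i=\eta_i^2=e_i$. For $i\notin I$, the plan $\ell_i$ vanishes near $t$. Therefore $\bell\T\br_x\le0$, and the vector $(x_i)_{i\in I}$ has norm at most $\min\{\|\bet\|^2,\|\be\|\}$. Using \eqref{eq:rates} and \eqref{eq:gains}:
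\begin{equation}\label{eq:forcecost}
\begin{aligned}
\dot\bell\T\bx+\bell\T\br_x&\le L\|\bet\|^2+L\|\bs\|\|\be\|\\
&\le\tfrac{k\kappa^2}{128}\|\bet\|^2+\tfrac k8\|\bs\|^2+\tfrac{k\alpha^2}{32}\|\be\|^2.
\end{aligned}
\end{equation}

\emph{Step 2: Decrease of $V$.} The output error obeys:
\begin{equation}\label{eq:edot}
\dot\be=\bs_y-\tfrac\alpha h\be-\kappa(\bde,\bzero).
\end{equation}
With $\xi_i\coloneqq\sqrt{x_i+w^2}$, the smoothing error satisfies:
\begin{equation}\label{eq:smooth}
0\le\eta_i-\delta_i=\frac{\sqrt{x_i}\,w^2}{\xi_i(\xi_i+\sqrt{x_i})}\le\frac w2.
\end{equation}
Since $x_i-\rho_i^2=\eta_i(\eta_i+2\rho_i)$, differentiating $D_i$ gives $\dot D_i=\eta_i\dot e_i-\dot\rho_i\eta_i^2$. We have $\eta_ie_i\ge0$ and $|\dot\rho_i|\le\kappa/4$, so:
\begin{equation*}
\dot D_i\le\eta_is_i-\tfrac{3\kappa}4\eta_i^2+\tfrac\kappa2|\eta_i|w\le-\tfrac\kappa4\eta_i^2+\tfrac1\kappa s_i^2+\tfrac\kappa4w^2.
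\end{equation*}
Summing over $i$ and adding \eqref{eq:w} yields:
\begin{equation}\label{eq:Qdot}
\tfrac{k\kappa}{16}\dot Q\le-\tfrac{k\kappa^2}{64}\|\bet\|^2-\tfrac{3ck\kappa^2}{64}w^2+\tfrac k8\|\bs\|^2.
\end{equation}
Similarly, \eqref{eq:edot}, \eqref{eq:smooth}, and $h\le1$ give:
\begin{equation*}
\begin{aligned}
\be\T\dot\be&\le\|\be\|\|\bs\|-\alpha\|\be\|^2+\tfrac{\kappa\sqrt c}2w\|\be\|\\
&\le-\tfrac\alpha2\|\be\|^2+\tfrac1\alpha\|\bs\|^2+\tfrac{c\kappa^2}{4\alpha}w^2.
\end{aligned}
\end{equation*}
Multiplying this by $k\alpha/8$ and combining it with \eqref{eq:dU}, \eqref{eq:forcecost}, and \eqref{eq:Qdot}, we obtain:
\begin{equation}\label{eq:dV}
\begin{aligned}
\dd V+\dd\mathcal{E}\le-\big[&\tfrac k8\|\bs\|^2+\tfrac\beta\gamma\|\tnu\|^2+\tfrac{k\alpha^2}{32}\|\be\|^2\\
&+\tfrac{k\kappa^2}{128}\|\bet\|^2+\tfrac{ck\kappa^2}{64}w^2\big]\dd t.
\end{aligned}
\end{equation}
Integrating \eqref{eq:dV} proves claim 1).

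\emph{Step 3: Safety.} By claim 1), $\by$, $\bs$, and $\bde$ are bounded. Whenever $h\le\epsilon_h$, Assumption \ref{a:safe} and \eqref{eq:edot} therefore give $\dot h\ge\alpha\epsilon_h/h-K$. Hence:
\begin{equation*}
h(\by(t))\ge\min\{h(\by(0)),\,\epsilon_h,\,\alpha\epsilon_h/K\}>0.
\end{equation*}
By \eqref{eq:w}, $\dot w\ge0$ whenever $c\kappa w^2\le\exp(-t)$, so:
\begin{equation}\label{eq:wfloor}
w(t)^2\ge\min\{w(0)^2,\,1/(c\kappa)\}\exp(-t).
\end{equation}
Now \eqref{eq:edot} shows that $\dot\be$ is bounded. A Lipschitz function in $\Lt[0,\infty)$ tends to zero, which completes claim 2).

\emph{Step 4: Bounded torque.} Under the hypothesis of claim 3), the signals $\bq,\br,\dot\bq,\hth$ are bounded, and so is $\bS(\bq,\hth)^{-1}$ by compactness. Since $\bY$ is affine in its last argument, \eqref{eq:control} gives:
\begin{equation}\label{eq:ubound}
\|\bu\|+\|\dot\br_o\|+\|\bW\|\le K(1+\|\dot\br_y\|).
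\end{equation}
The only terms of $\dot\br_y$ not yet known to be bounded are the derivatives of $x_i/\xi_i$. We control them through the ratios:
\begin{equation*}
Z\coloneqq\frac{\sqrt{\bs\T\bM\bs}}{w},\qquad R_i\coloneqq\frac{\rho_i}{\xi_i},\qquad R\coloneqq\max_iR_i.
\end{equation*}
Property \ref{p:bound}, \eqref{eq:w}, and \eqref{eq:wfloor} give:
\begin{equation}\label{eq:wdot}
Z^2/K-K\le\dot w\le K(1+Z^2).
\end{equation}
By \eqref{eq:edot}, the gap velocity is:
\begin{equation*}
\dot x_i=s_i+(\dot x_{{\rm d},i}+\kappa\rho_i)+\tfrac\alpha h(\rho_i^2-x_i)-\kappa x_i/\xi_i.
\end{equation*}
Here $|s_i|\le KZ\xi_i$, $\rho_i^2\le K\rho_i$, $x_i\le K\xi_i$, and $x_i/\xi_i\le\xi_i$. The first parenthesis lies between $\frac\kappa2\rho_i$ and $\frac{3\kappa}2\rho_i$. Thus:
\begin{equation}\label{eq:xdot}
\tfrac\kappa2R_i-K(1+Z)\le\dot x_i/\xi_i\le K(1+Z+R_i).
\end{equation}
The partial derivatives of $x_i/\xi_i$ in $x_i$ and $w$ have magnitudes at most $1/\xi_i$ and $1$. It follows from \eqref{eq:wdot} and \eqref{eq:xdot} that:
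\begin{equation}\label{eq:rdot}
\|\dot\br_y\|\le K(1+Z^2+R).
\end{equation}
Inserting \eqref{eq:ubound} and \eqref{eq:rdot} into \eqref{eq:kin}, and using the lower bound in \eqref{eq:wdot}, gives:
\begin{equation}\label{eq:dZ}
\begin{aligned}
\dd(Z^2)&=\frac{\dd(\bs\T\bM\bs)}{w^2}-\frac{2Z^2\dot w}{w}\dd t\\
&\le\frac Zw\big[K(1+Z^2+R)-Z^3/K\big]\dd t.
\end{aligned}
\end{equation}
Moreover, $\dot\xi_i=(\frac12\dot x_i+w\dot w)/\xi_i\ge\frac\kappa4R_i-K(1+Z)$, so:
\begin{equation}\label{eq:dR}
\xi_i\dot R_i=\dot\rho_i-R_i\dot\xi_i\le a+K(1+Z)R_i-\tfrac\kappa4R_i^2.
\end{equation}

Let $F\coloneqq\max\{Z^2,R_1,\dots,R_c\}$. By \eqref{eq:dZ} and \eqref{eq:dR}, every sufficiently large $\bar F>F(0)$ has the following property: while $F<\bar F$, any of these $c+1$ functions that exceeds $\bar F/2$ is nonincreasing. Suppose that $F\ge\bar F$ at some time. By right continuity there is a first such time $t_1>0$, and one of the functions, say $f$, has $f(t_1)\ge\bar F$. Since $f$ has no upward jumps, $f>\bar F/2$ on some interval $[t_0,t_1)$. Then $f(t_1)\le f(t_0)<\bar F$, a contradiction. Hence $Z$ and $R$ are bounded, and so are $\dot w$, $\dot\br$, $\bW$, and $\bu$.

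\emph{Step 5: Convergence.} Let $T=\infty$. The width $w$ is now Lipschitz and in $\Lt$, so $w\to0$ and $\|\bs\|\le Kw\to0$. The jumps of $\dot\bq$ are those of $\bs$, so they vanish too. Since $\eta_i^2\le|e_i|$, \eqref{eq:smooth} gives $\bde\to\bzero$, and \eqref{eq:edot} gives $\dot\be\to\bzero$. Finally, $b$ is bounded, so $\tnu$ is Lipschitz and in $\Lt$. Thus $\|\dot{\hth}\|=b\|\Pi\bnu-\Pi\hth\|\le b\|\tnu\|\to0$.
\end{proof}

The conditions \eqref{eq:gains} involve the task alone. Unlike those of \cite{MC}, they contain no bound on the inertia or on the parameter error, and they do not tie the adaptation gain to the initial state. When $m=n$, the theorem also shows that no motion escapes to infinity or leaves the domain of the controller in finite time. When $m<n$, it makes no claim that $\bo$ is bounded. It does, however, tell a planner how $\bo$ behaves. If $\bN(\bq)\bB(\bq)=\bzero$, then \eqref{eq:control} and \eqref{eq:dV} give:
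\begin{equation}\label{eq:rom}
\begin{gathered}
\bN\bY(\bq,\dot\bq,\br,\dot\br)\hth=\bN\bE\bell+k\bN\bs,\qquad\dot\bo=\br_o+\bs_o,\\
\textstyle\int_0^T\|\bs\|^2\dd t\le8V(0)/k.
\end{gathered}
\end{equation}
This is a known, impact-free model with the planned forces as inputs. The true parameters and the true contact forces enter it only through $\bs$.

\begin{remark}
The slope $\kappa/w$ of \eqref{eq:ref} at the wall grows without bound as the errors vanish. As noted above, no compatible field can encode a landing with a bounded slope. If $\exp(-t)$ in \eqref{eq:w} is replaced by a constant $\varsigma>0$ and dropped from $Q$, then $w$ stays bounded away from zero, and \eqref{eq:dV} holds with $\frac{k\kappa}{16}\varsigma\,\dd t$ added on the right. The long-run mean squares of $\bs$ and $\be$ are then $O(\varsigma)$.
\end{remark}

A body resting on a floor does not reveal its weight through its motion, so one should not expect contact forces to converge without further information. The next result identifies the force error exactly.

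\begin{corollary}\label{cor:force}
In Theorem \ref{thm:main}, let $m=n$ and $T=\infty$, and put $\bY_{\rm d}\coloneqq\bY(\by_{\rm d},\dot\by_{\rm d},\dot\by_{\rm d},\ddot\by_{\rm d})$. For any $\tau>0$ and $J_t\coloneqq(t,t+\tau]$, as $t\to\infty$:
\begin{equation}\label{eq:force}
\bE\int_{J_t}(\dd\bLa-\bell\,\dd t')-\Big(\int_{J_t}\bY_{\rm d}\,\dd t'\Big)\big(\bth-\hth(t)\big)\to\bzero.
\end{equation}
Suppose also that $\ddot\by_{\rm d}$ is Lipschitz and that, for some $\tau,\mu>0$ and all $t\ge0$:
\begin{equation}\label{eq:pe}
\int_{J_t}\bY_{\rm d}\T\bX\bY_{\rm d}\,\dd t'\succeq\mu\bI_p,\quad\bX\coloneqq\operatorname{diag}(\bx_{\rm d},1,\dots,1).
\end{equation}
Then $\hth\to\bth$, and the contact impulse over any window of fixed length converges to the planned one.
\end{corollary}

\begin{proof}
Multiply \eqref{eq:error} by $\bps\T$ and integrate over $J_t$, where the test function $\bps$ is bounded and Lipschitz on $J_t$, uniformly in $t$. Since $\bs\to\bzero$, the left side tends to zero after an integration by parts. Since $\dot{\hth}\to\bzero$ and $\bW$ is bounded, we may freeze $\bth-\hth$ at $\bvt\coloneqq\bth-\hth(t)$. Now:
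\begin{equation*}
\bW\bvt=\bY(\bq,\dot\bq,\br,\ddot\by_{\rm d})\bvt+\bM(\bq,\bvt)\tfrac{\dd}{\dd t'}(\br-\dot\by_{\rm d}).
\end{equation*}
The first term differs from $\bY_{\rm d}\bvt$ by $o(1)$. The second contributes $o(1)$ after an integration by parts, because $\br-\dot\by_{\rm d}\to\bzero$. Hence:
\begin{equation}\label{eq:weak}
\int_{J_t}\bps\T\big[\bE(\dd\bLa-\bell\,\dd t')-\bY_{\rm d}\bvt\,\dd t'\big]\to0.
\end{equation}
Constant test functions give \eqref{eq:force}, and show that $\bLa(J_t)$ is bounded. Now take $\bps=\bX\bY_{\rm d}\bvt$. Then $\bps\T\bE\bell=0$ by \eqref{eq:compl}. Also $\int_{J_t}\bps\T\bE\,\dd\bLa\to0$, because $x_{{\rm d},i}=-e_i$ holds $\Lambda_i$-almost everywhere. Thus \eqref{eq:pe} and \eqref{eq:weak} give $\mu\|\bvt\|^2\to0$.
\end{proof}

Condition \eqref{eq:pe} counts a gap direction only while the task keeps it open. If the model is known, so that $\Theta=\{\bth\}$, then \eqref{eq:force} gives convergence of the impulses with no excitation.

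\section{Examples}
\label{sec:examples}

We give two analytical examples. The first shows that the usual reference velocity does not suffice. The second closes the loop around \eqref{eq:rom} for an underactuated system.

\smallskip
\noindent\textbf{Double Integrator.}
Consider a unit mass of unknown weight $\theta$ above a floor, $\dd\dot x+\theta\,\dd t=u\,\dd t+\dd\Lambda$, with the impact law $\dot x^+=-\varrho\,\dot x^-$. The usual design is:
\begin{equation}\label{eq:classic}
\begin{aligned}
r&=\dot x_{\rm d}-\lambda e,&u&=\dot r+\hat\theta-ks,\\
\dot\nu&=-\gamma s,&\dot{\hat\theta}&=b(\nu-\hat\theta),
\end{aligned}
\end{equation}
with constants $\lambda,k,\gamma,b>0$. The regressor is constant, so the nonlinear damping of \cite{MC} only changes $k$.

\begin{proposition}\label{prop:fail}
For all $\lambda,k,\gamma,b,a>0$ and $\varrho\in[\frac15,1]$, there is a squared sinusoid $x_{\rm d}$ with $|\ddot x_{\rm d}|\le2a^2$ for which \eqref{eq:classic} admits a periodic motion with one impact per period. The impact speed exceeds $\max_t|\dot x_{\rm d}|$.
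\end{proposition}

\begin{proof}
The transfer function from $\dd\Lambda$ to $e$ is:
\begin{equation*}
H(\mathsf{s})=(\mathsf{s}+\lambda)^{-1}\Big(\mathsf{s}+k+\frac{\gamma b}{\mathsf{s}(\mathsf{s}+b)}\Big)^{-1}.
\end{equation*}
It satisfies $H(0)=0$ and $H(\mathsf{s})=\mathsf{s}^{-2}+O(|\mathsf{s}|^{-3})$ at infinity. Apply impulses of size $12/\Delta$ at the multiples of a small period $\Delta$. The linear error system has a periodic solution, in which $\nu$ and $\hat\theta$ have mean $\theta-12/\Delta^2$ and, for $\tau\in[0,1]$:
\begin{equation*}
\begin{aligned}
e(\Delta\tau)&=\frac{12}{\Delta^2}\sum_{j\ne0}H\Big(\frac{2\pi\mathrm{i}j}{\Delta}\Big)\exp(2\pi\mathrm{i}j\tau)\\
&=6\tau(1-\tau)-1+\varepsilon(\tau).
\end{aligned}
\end{equation*}
The Fourier coefficients of $\varepsilon$ are $O(\Delta|j|^{-3})$, so $\varepsilon$ is periodic with $C^1$ norm $O(\Delta)$. Set $x_{\rm d}(\Delta\tau)=(A\cos\pi\tau-B\sin\pi\tau)^2$, where:
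\begin{equation*}
A=\sqrt{1-\varepsilon(0)},\qquad2\pi AB=6\tfrac{1-\varrho}{1+\varrho}+\varepsilon'(0).
\end{equation*}
Then $x=x_{\rm d}+e$ vanishes at each impulse, with $\dot x^-=-12/((1+\varrho)\Delta)$ and $\dot x^+=-\varrho\,\dot x^-$.

It remains to check that $x>0$ between impulses. As $\Delta\to0$, we have $A\to1$ and $B\to B_0\in[0,2/\pi]$, and $x(\Delta\tau)$ converges in $C^1[0,1]$ to:
\begin{equation*}
6\tau(1-\tau)-\sin\pi\tau\,\big[(1-B_0^2)\sin\pi\tau+2B_0\cos\pi\tau\big].
\end{equation*}
The bracket is at most $1+B_0^2$, and $\sin\pi\tau\le4\tau(1-\tau)$. The limit is therefore at least $(2-16/\pi^2)\tau(1-\tau)$. Both it and $x$ vanish at $\tau=0,1$, so $x>0$ in between for small $\Delta$. The impact speed is at least $6/\Delta$, whereas $\max|\dot x_{\rm d}|=\pi(A^2+B^2)/\Delta<5/\Delta$. Finally, the construction is invariant under multiplying $(x_{\rm d},e,\Lambda,\nu-\theta,\hat\theta-\theta)$ by a positive constant, so $\ddot x_{\rm d}$ can be made as small as required.
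\end{proof}

In contrast, by Theorem \ref{thm:main} with $\bell=\bzero$, any one set of gains with $\kappa\ge4a$ tracks all of these trajectories.

\smallskip
\noindent\textbf{Juggling an Unknown Payload.}
Let $\bo\in\R^d$ be the position of a point with unknown mass $m_o\in[m_-,m_+]$, where $m_->0$. A fully actuated arm with coordinates $(\bm{\varphi},\bz)\in\R^m$, satisfying Properties \ref{p:lip}-\ref{p:bound}, carries $c$ flat pads at offsets $\bm{\varphi}$. The pad normals are the columns of a constant matrix $\bG\in\R^{d\times c}$ of rank $d$, and the gaps are $\bx=\bG\T\bo-\bm{\varphi}$. The payload obeys $m_o(\dd\dot\bo+\bg_0\dd t)=\bG\,\dd\bLa$, where $\bg_0$ is known. The case $c=d=1$ is a ball on a paddle. We take $\Theta=\R^{p-1}\times[m_-,m_+]$ and write $\hat m$ for the last entry of $\hth$.

In the coordinates $(\bx,\bz,\bo)$, the matrix $\bN=[\bG,\bzero,\bI_d]$ annihilates every generalized force acting on the arm. Also $\bN\bM(\bq,\hth)\bE_o=\hat m\bI_d$, so Assumption \ref{a:act} holds, and \eqref{eq:rom} becomes:
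\begin{equation}\label{eq:payload}
\hat m(\dot\br_o+\bg_0)=\bG\bell+k\bN\bs.
\end{equation}

Let $\by_{\rm d}$ be as in Definition \ref{def:task} and Assumption \ref{a:safe}, and let $\bo_{\rm d}$ and $\dot\bo_{\rm d}$ be bounded. We require the pattern to be physically realizable, in that some bounded Lipschitz $\bff(t)\ge\bzero$ satisfies:
\begin{equation}\label{eq:pattern}
\ddot\bo_{\rm d}+\bg_0=\bG\bff,\quad\bff\T\bx_{\rm d}=0,\quad\inf_t\int_t^{t+\tau}\!\phi\,\dd t'>0,
\end{equation}
for some $\tau>0$, where $\phi\coloneqq\min_if_i$. The last condition says that the payload is held recurrently. It may be thrown and fly freely in between.

The weight $\varpi(t)\coloneqq\int_t^\infty\exp(-\int_t^{t'}\phi)\,\dd t'$ lies between two positive constants and satisfies $\dot\varpi=\phi\varpi-1$. Put $\tilde\br\coloneqq\br_o-\dot\bo_{\rm d}$ and $\bze\coloneqq\bo-\bo_{\rm d}+\varpi\tilde\br$, and let $\sat_\epsilon$ clip each entry to $[-\epsilon,\epsilon]$. We plan forces with a time-varying version of nested saturation \cite{Teel}:
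\begin{equation}\label{eq:plan}
\begin{gathered}
\bell=\check m(\bff+\phi\,\bG^\dagger\bmu),\qquad\dot{\check m}=\hat m-\check m,\\
\bmu=-\sat_{3\epsilon}(\tilde\br+\sat_\epsilon\bze),
\end{gathered}
\end{equation}
where $\bG^\dagger$ is a right inverse of $\bG$, $0<3\epsilon\sqrt d\,\|\bG^\dagger\|\le1$, and $\check m(0)\in[m_-,m_+]$. The filter for $\check m$ raises the order of the tuner by one, so that adaptation changes the planned force only at a bounded rate.

\begin{corollary}\label{cor:juggle}
Let \eqref{eq:pattern} hold and fix $k,\gamma,\beta>0$. If $\kappa$ and $\alpha$ exceed thresholds that depend only on $k$, $\epsilon$, $m_\pm$, $\bG$, $\bG^\dagger$, and the pattern, then every closed-loop motion under \eqref{eq:plan} has bounded state and input, and $\inf_th(\by(t))>0$. If $T=\infty$, then $\be$, $\dot\be$, $\bo-\bo_{\rm d}$, and $\dot\bo-\dot\bo_{\rm d}$ tend to zero.
\end{corollary}

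\begin{proof}
The entries of $\bG^\dagger\bmu$ lie in $[-1,1]$, so $\bell$ is bounded and satisfies \eqref{eq:compl}. From \eqref{eq:payload}:
\begin{equation}\label{eq:rtilde}
\dot{\tilde\br}=\phi\bmu+\mathbf{d},\quad\mathbf{d}\coloneqq\tfrac{\check m-\hat m}{\hat m}(\bG\bff+\phi\bmu)+\tfrac k{\hat m}\bN\bs.
\end{equation}
Further, $\dot\bze=\phi\varpi\tilde\br+\varpi\dot{\tilde\br}+\bs_o$, and $\dot\mu_j=0$ whenever $|\tilde r_j|>4\epsilon$. Hence $\|\dot\bell\|\le L(1+\|\bs\|)$, with $L$ depending only on the listed data. Choose $\kappa$ and $\alpha$ by \eqref{eq:gains}, so that claims 1) and 2) of Theorem \ref{thm:main} hold. Then $\dot\br_o$ is bounded by \eqref{eq:payload}. If $T<\infty$, this bounds $(\bo,\br_o)$, and claim 3) finishes the proof. From now on, let $T=\infty$.

We first show that $\mathbf{d}\in\Lt$. Let $m_\Pi$ be the last entry of $\Pi\bnu$, that is, $\nu_p$ clipped to $[m_-,m_+]$. The projection term in $\dot\nu_p$ vanishes on this interval, and $m_\Pi$ is constant outside it. Thus $|\dot m_\Pi|\le\gamma\|\dot\br_o+\bg_0\|\|\bs\|\in\Lt$. Also $|\hat m-m_\Pi|\le\|\tnu\|\in\Lt$. The difference $\check m-m_\Pi$ is the output of a stable filter driven by these two signals, so $\check m-\hat m\in\Lt$, and hence $\mathbf{d}\in\Lt$.

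We next record a scalar fact. Suppose that $\dot v=-\psi\sat(v+\omega)+d_0$ for some positive saturation level, where $\omega$ is bounded, $d_0\in\Lt$, and $\psi\ge0$ is bounded with $\inf_t\int_t^{t+\tau}\psi>0$. Then:
\begin{equation}\label{eq:scalar}
\limsup_{t\to\infty}|v|\le\limsup_{t\to\infty}|\omega|.
\end{equation}
Indeed, any solution of $\dot\chi=-\psi\chi+d_0$ tends to zero, and $v_1\coloneqq v-\chi$ obeys $\dot v_1=-\psi[\sat(v_1+\chi+\omega)-\chi]$. For each $\epsilon'>0$ and all large $t$, $|v_1|$ therefore decreases at a rate of at least a constant times $\psi$ whenever it exceeds $\limsup|\omega|+\epsilon'$. Since $\int_0^\infty\psi=\infty$, \eqref{eq:scalar} follows.

Applying \eqref{eq:scalar} to each entry of \eqref{eq:rtilde} gives $\limsup|\tilde r_j|\le\epsilon$. The outer saturation in \eqref{eq:plan} is thus eventually inactive, and from then on:
\begin{equation*}
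\dot\bze=-\phi\varpi\sat_\epsilon\bze+\varpi\mathbf{d}+\bs_o.
\end{equation*}
By \eqref{eq:scalar}, $\bze\to\bzero$. Applying \eqref{eq:scalar} to \eqref{eq:rtilde} once more gives $\tilde\br\to\bzero$, and hence $\bo-\bo_{\rm d}\to\bzero$. In particular, $(\bo,\br_o)$ is bounded, so claim 3) of Theorem \ref{thm:main} applies. It bounds the input and gives $\dot\be\to\bzero$ and $\dot\bo-\dot\bo_{\rm d}=\tilde\br+\bs_o\to\bzero$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

A reference velocity built from square roots of the gaps carries the Slotine-Li argument, and with it adaptive safety, through arbitrary frictionless impacts that do not create energy. For fully actuated robots with gap coordinates and a star-shaped safe set, this gives safe asymptotic tracking of contact tasks with bounded torque at any adaptation gain. For underactuated robots satisfying Assumption \ref{a:act}, it reduces the control of the remaining coordinates to force planning for a known model without impacts. Coulomb friction, redundant contacts, and tasks with planned impacts are not covered.

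\end{document}
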